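# Fitting Harmonic Flows on Meshes Is Hard, Fitting Injective Flows Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines the complexity of fitting an injective flow to prescribed directions on a triangle mesh. Kaushik and Aigerman obtain injective flows from discrete harmonic functions, and fit them by gradient descent on the Laplacian's weights. We prove that this fitting problem is NP-hard. It stays hard under a fixed angular tolerance, even when the prescribed directions are sampled from an injective field. We then show that the difficulty comes entirely from harmonicity. Among all fields satisfying the combinatorial injectivity conditions, a global optimum of any per-triangle objective can be found in polynomial time. The reason is that these conditions are linear equations in suitable variables, and every nonnegative solution is an average of injective fields.

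## 1. Introduction

This paper studies the task of finding an injective flow on a mesh that follows given directions as closely as possible. Kaushik and Aigerman [KA26] showed that on a spherical mesh, any positive edge weights produce an injective flow: one pins two vertices, solves the Laplace equation, and rotates the gradient by $90^\circ$. They fit this flow to a target by descending on the weights. We ask whether the *best* fit can be computed.

The challenge is that neither harmonic fields nor injective fields form a convex set. In both cases one must decide in which direction the flow crosses each edge, and these decisions are coupled around every vertex. Harmonic fields appear to be the easier class, since they have an unconstrained parameterization.

Our main result, Theorem 1, shows that fitting them is intractable. There is an absolute constant $\varepsilon_0>0$ for which it is NP-hard to tell whether some harmonic field meets the prescribed directions exactly, or none meets them to within the angle $\varepsilon_0$. The proof rests on two observations. Direction constraints can transmit linear relations between the values of the harmonic function, like a mechanical linkage. At a vertex of valence four, the maximum principle turns such a relation into a binary choice.

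Our second result, Theorem 2, shows that the larger class is tractable. Once the singularities and winding numbers are fixed, one sparse linear program gives a globally optimal field, on a mesh of any genus. Injective fields admit only polynomially many such choices, so they can be fitted in polynomial time.

## 2. Related Works

**Injective flows on meshes.** The injectivity conditions are those of Campen et al. [CSZ16], in the form given in [KA26], where they are connected to the index theorem of Gortler et al. [GGT06]. The optimization in [KA26] is local. We know of no earlier hardness result or globally optimal algorithm for it. The converse of the maximum principle (Lemma 1) is standard; compare [Flo97, AK17].

**Vector field design.** Smoothness energies can be optimized globally, with prescribed [CDS10] or free [KCPS13] singularities, but without control of injectivity. Closest to Theorem 2 is the work of Palmer et al. [PCS24], who relax a field to a current in a circle bundle. They also optimize the singularities, and give no guarantee of exact recovery. Our relaxation is a combinatorial relative of theirs, which enforces injectivity and is exact.

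**Functions without local extrema.** On surfaces, extrema can be removed optimally under a uniform bound on the change in values [BLW12]. If each vertex has its own interval of values, the problem is NP-hard [GKLS12]. This is the closest hardness result we know. Direction constraints prescribe no values, so our reduction must build its own scale and carry it across the mesh without accumulating error. Encoding colorings by differences goes back to Minty [Min62], and hardness for linkages on a line to Saxe [Sax79].

**Orientations and potentials.** Describing constrained orientations of embedded graphs by angles and height functions is classical [FOR95, Pro02, Fel04], as is the polygon of winding classes of the dimer model [KOS06]. Theorem 2 builds on this viewpoint. Its rounding step is a circular version of the interval rounding of Teo and Sethuraman [TS98].

## 3. Problem Setting and Goal

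### 3.1. Preliminaries

Let $\mathcal M$ be a closed, connected, oriented triangle mesh of genus $g$ with $n$ triangles. A *field* $\mathbf u$ assigns a tangent vector $\mathbf u_T$ to each triangle $T$. It is *generic* if no $\mathbf u_T$ is zero or parallel to an edge of $T$.

On a sphere, choose two *poles* $s,t$ and positive edge weights $w_{ij}$, and solve
$$z_s=1,\qquad z_t=-1,\qquad \sum_{j\sim i}w_{ij}(z_j-z_i)=0\quad(i\ne s,t).\tag{1}$$
The rotated gradient $\mathbf u_T=\mathbf R^{90^\circ}\nabla_Tz$ is a *harmonic field*. It is generic exactly when adjacent vertices have different values, in which case we also call $z$ generic.

### 3.2. Injectivity in Terms of Sectors

The six directed edges of a counterclockwise triangle $(i,j,k)$ point, in counterclockwise order, along
$$ij,\ ik,\ jk,\ ji,\ ki,\ kj .$$
They cut its tangent plane into six open *sectors*. Each sector $\sigma$ runs from a directed edge $\sigma^-$ to the next one, $\sigma^+$. The sector from $ij$ to $ik$ is the *corner* at $i$. Its vectors carry the vertex $i$ into the triangle, while vectors in the opposite sector carry points into $i$. The sector of a rotated gradient depends only on the order of the three vertex values [KA26, Lemma 1].

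**Definition 1 (Injectivity).** A generic field is *edge-injective* if, for each directed edge, the vectors of its two triangles both point to its left or both point to its right. The *index* $\operatorname{ind}(v)$ is then $1$ minus the number of triangles whose vector lies in the corner at $v$. The field is *injective* if, in addition, every index is $0$ or $1$. A vertex of index $1$ is a *vortex*.

This restates Properties 1 and 2 of [KA26]. Indeed, go counterclockwise through the edges leaving $v$. The field switches from their left to their right exactly where it lies in a corner at $v$, and switches back exactly where it lies in the opposite sector. Hence $v$ has $1-\operatorname{ind}(v)$ outgoing trajectories and equally many incoming ones.

Each triangle contributes one such trajectory, so $n=2\sum_v(1-\operatorname{ind}(v))$ and the indices sum to $2-2g$. An injective field therefore lives on a sphere and has two vortices, or on a torus and has none. By [KA26, Theorem 1], generic harmonic fields are injective, with vortices $s,t$.

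**Remark.** These conditions give a unique trajectory through every point other than a vortex. A vortex of a non-harmonic field may, however, be a spiral whose turns shrink geometrically, so that trajectories reach it in finite time. This is avoided by multiplying the speed by the distance to the vortices. It is also avoided by prescribing the vectors of a harmonic field on the two 1-rings, which the problem below allows.

### 3.3. The Fitting Problem

Each triangle has a cost $f_T$, a function of the direction of $\mathbf u_T$ with values in $[0,\infty]$. Our goal is to minimize
$$\sum_T f_T(\mathbf u_T),\tag{2}$$
either over harmonic fields or over injective fields. Both fitting experiments in [KA26] have this form, with $f_T$ the squared distance between unit vectors where a target is given, and zero elsewhere.

A *direction constraint* $(i,j,k)\sim(c_i,c_j,c_k)$, with distinct values $c$, prescribes the direction of $\mathbf R^{90^\circ}\nabla_Tc$ on $T=(i,j,k)$. A function $z$ meets it exactly when $z=o+xc$ on $T$ for some real $o$ and some $x>0$. This condition does not depend on the shape of $T$. We say $z$ meets the constraint *to within* $\varepsilon$ if $\nabla_Tz$ is nonzero and makes an angle of at most $\varepsilon$ with $\nabla_Tc$.

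## 4. Hardness via Linkages

We prove hardness in three steps:

1. (Section 4.1) Eliminate the weights, and choose an NP-hard problem on a grid.
2. (Section 4.2) Encode that problem in a mesh with direction constraints.
3. (Section 4.3) Recover a solution of it from any approximate harmonic fit.

All lemmas are proved in Appendix A.

### 4.1. Harmonic Functions and a Grid Problem

**Lemma 1.** A generic function solves (1) for some positive weights, after an increasing affine rescaling, iff every vertex except $s$ has a higher neighbor and every vertex except $t$ has a lower neighbor.

Consider the $N\times N$ grid graph, $N\ge2$, with each edge $e$ labeled by one of the sets
$$A_e=\{0\},\qquad A_e=\{\pm1,\pm2\},\qquad A_e=\{0,\pm1,\pm2\}.$$
A *solution* is an integer function $\kappa$ on the nodes whose difference across each edge $e$ lies in $A_e$.

**Lemma 2.** It is NP-hard to distinguish labeled grids that have a solution with values in $\{0,1,2\}$ from those that have no solution.

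We draw the node $(i,j)$ at the point $(i-j,\,i+j)$ and call $i+j$ its *level*. Every grid edge $e$ then has a left end and a right end. Its level $\ell_e$ is the smaller of their levels.

### 4.2. Constructing a Mesh from the Grid

**Rulers.** Each node becomes a *ruler*, which is a hub vertex joined to every vertex of a surrounding cycle. The cycle consists of a *bottom*, a *top*, and a left and a right side between them. Every vertex has a real *mark*. Adjacent marks differ, and marks increase along both sides from bottom to top.

Each triangle of a ruler is constrained by its three marks. A function meeting these constraints is an increasing affine function of the marks on the whole ruler. Its offset will encode $\kappa$.

**Linkages.** Place two rulers side by side. Let $a_1,a_2,a_3$ be consecutive vertices on the right side of the left ruler, and let $b$ be on the left side of the right ruler. A *linkage* adds vertices $v,p,q$, the edge $qa_3$, and three constrained triangles
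$$(b,p,q)\sim(0,2,3),\qquad(a_2,p,q)\sim(1,2,3),\qquad(v,a_1,p)\sim(0,1,3).$$
It is embedded as in the straight-line drawing
$$a_i=(0,i),\quad v=(1,0),\quad p=(1,2),\quad q=(1,3),\quad b=(2,1).$$
Given $z_{a_1}<z_{a_2}$, its constraints hold iff $z_b<z_{a_2}$ and
$$z_p=2z_{a_2}-z_b,\qquad z_q=3z_{a_2}-2z_b,\qquad 2z_v=3z_{a_1}-2z_{a_2}+z_b.\tag{3}$$

**Gadgets.** We build two gadgets from linkages.

- An *equalizer* is a linkage together with its reflection in the horizontal axis. The two copies share $v$. The reflected vertices are written with bars, and the values in the reflected constraints are negated.
- An *excluder* for an interval $[\lambda,\mu]\subset[-5,5]$, $\lambda<\mu$, is a linkage with one more vertex $a_0=(0,-2)$ on the left ruler, and the edges $va_0$, $vb$, $a_0b$. Four triangles now surround $v$, and its neighbors are $a_0,b,p,a_1$.

A gadget at *height* $h$ has the following marks, each increased by $h$.

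| Gadget | Left ruler | Right ruler |
|---|---|---|
| Equalizer | $a_1,a_2,a_3$: $3,\ 5,\ 25$ | $b$: $1$ |
| | $\bar a_1,\bar a_2,\bar a_3$: $-3,\ -5,\ -25$ | $\bar b$: $-1$ |
| Excluder | $a_0,a_1,a_2,a_3$: $\frac{\lambda+\mu}2,\ \frac{\lambda+10}3,\ 5,\ 25$ | $b$: $0$ |

To see their purpose, suppose that $z$ equals $c$ at mark $h+c$ of the left ruler, and $\Delta+rc$ at mark $h+c$ of the right ruler. In an equalizer, (3) gives
$$\Delta+r-1=2z_v=\Delta-r+1.\tag{4}$$
Thus $r=1$, and the inequalities $z_b<z_{a_2}$ and $z_{\bar b}>z_{\bar a_2}$ say that $|\Delta|<4$. In an excluder,
$$z_v=\tfrac12(\lambda+\Delta),\qquad z_v-z_{a_0}=\tfrac12(\Delta-\mu),\qquad z_v-z_b=\tfrac12(\lambda-\Delta).\tag{5}$$
Since $a_1$ and $p$ are higher than $v$, the vertex $v$ has a lower neighbor iff $\Delta\notin[\lambda,\mu]$.

**Assembly.** For a grid edge $e$, the points of $[-5,5]$ at distance at least $1/10$ from $A_e$ form at most six intervals. Between the rulers at the ends of $e$, stack one equalizer, followed by two excluders for each of these intervals. From bottom to top, give the gadgets the heights $1000\ell_e+60m$ for $m=0,1,\dots$, so that $m\le12$. The sides of each ruler consist of the vertices its gadgets require.

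For a node of level $k$, these side marks lie in
$$[1000k-1025,\ 1000k-255]\ \cup\ [1000k-25,\ 1000k+745].$$
Give its bottom, hub and top the marks $1000k-1100$, $1000k-100$ and $1000k+800$. Then add the following *connecting edges*:

- Inside each grid square, join the top of $(i,j)$ to the bottom of $(i+1,j+1)$.
- In the outer face, join the tops of consecutive nodes along the boundary lines $i=N$ and $j=N$.
- In the outer face, join the bottoms of consecutive nodes along the boundary lines $i=1$ and $j=1$.

Let $s$ be the top of $(N,N)$ and $t$ the bottom of $(1,1)$.

The result is a simple plane graph $H$. It is 2-connected: rulers are 2-connected, an equalizer joins its two rulers by two disjoint paths, and the remaining vertices can be added one at a time with at least two neighbors each. Hence every face is bounded by a simple cycle.

Insert a vertex in each non-triangular face and join it to all vertices of that face. This gives a spherical mesh $\mathcal M$ with $O(N^2)$ triangles, in which the vertex $v$ of every excluder still has valence four. We measure angles by regarding all triangles as equilateral.

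### 4.3. Hardness of the Fit

**Theorem 1.** There is an absolute constant $\varepsilon_0>0$ for which the following problem is NP-hard. The input is a spherical mesh of equilateral triangles, poles $s,t$, a set of direction constraints, and an injective field that has all the prescribed directions. The task is to distinguish two cases:

- **Yes:** some generic harmonic field with poles $s,t$ meets all constraints exactly.
- **No:** no harmonic field, with any poles and any positive weights, meets all constraints to within $\varepsilon_0$.

Moreover, deciding whether a generic harmonic field with given poles meets given rational constraints exactly is NP-complete.

The first lemma needed for the proof supplies the input field and the Yes case.

**Lemma 3.** For every labeled grid, an injective field on $\mathcal M$ with all the prescribed directions can be computed in polynomial time. If the grid has a solution with values in $\{0,1,2\}$, then a generic harmonic field with poles $s,t$ meets all constraints.

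The second shows that the gadgets tolerate errors. Here and below, the constants in $O(\cdot)$ are absolute and $\varepsilon$ is sufficiently small.

**Lemma 4.** Let $z$ solve (1), for any poles and weights, and meet all constraints to within $\varepsilon$. Then each node $\nu$ has an affine function $Z_\nu:\mathbb R\to\mathbb R$ of slope $x_\nu>0$ with the following property. For every grid edge $e$, with left end $\nu$ and right end $\nu'$, we have $x_{\nu'}/x_\nu=1+O(\varepsilon)$, and some $n_e\in A_e$ satisfies
$$\left|\frac{Z_{\nu'}(h)-Z_\nu(h)}{x_\nu}-n_e\right|\le\frac1{10}+O(\varepsilon)\qquad\text{whenever }|h-1000\ell_e|\le1000 .$$

*Proof of Theorem 1.* By Lemmas 2 and 3, it suffices to show that a function $z$ as in Lemma 4 yields a solution of the grid.

The edges of a grid square have levels $\ell$ and $\ell+1$ for some $\ell$, so Lemma 4 applies to all four at $h=1000\ell$. The differences $Z_{\nu'}(h)-Z_\nu(h)$, signed by the direction of traversal, sum to zero around the square. The four slopes agree up to a factor $1+O(\varepsilon)$. Therefore
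$$\Big|\sum_e\pm n_e\Big|\le\frac4{10}+O(\varepsilon).$$
Fix $\varepsilon_0$ so that the right side is less than $1$. The sum is an integer, so it vanishes. As this holds for every square, the $n_e$ are the differences of an integer function on the nodes, which is a solution. Each estimate involves a single square, so $\varepsilon_0$ is independent of $N$.

For membership in NP, guess the sign of $z_j-z_i$ on every edge. The condition of Lemma 1 depends only on these signs. Whether some $z$ has these signs and meets the constraints is a linear feasibility problem. ∎

In particular, the total squared error of the unit vectors on the constrained triangles can be made zero in the Yes case, and is at least $4\sin^2(\varepsilon_0/2)$ in the No case. Unless P = NP, its infimum cannot be approximated in polynomial time within any factor.

## 5. Optimal Injective Flows via Linear Programming

The reduction exploits the requirement that all triangles agree with one function $z$. Injectivity alone depends only on the sector of each vector. We now use this to solve (2) over all injective fields.

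### 5.1. Injectivity as a Linear System

The *pattern* of a generic field is the vector $y\in\{0,1\}^{6n}$ with $y_\sigma=1$ iff the sector $\sigma$ contains its triangle's vector. Let $\Gamma$ be the directed graph whose nodes are the directed edges of $\mathcal M$, with an arc from $\sigma^-$ to $\sigma^+$ for each sector $\sigma$. For a directed walk $W$ in $\Gamma$, let $y(W)$ be the sum of $y$ along it. We use four kinds of walks:

- The six sectors of a triangle $T$ form a cycle $C_T$.
- The three sectors of $T$ to the left of its directed edge $d$ form a path $L_{T,d}$ from $d$ to the reverse of $d$.
- The corners at a vertex $v$ form a cycle $C_v$.
- A simple cycle $\gamma$ in the dual graph gives a closed walk $\hat\gamma$. To obtain it, direct each edge crossed by $\gamma$, and join consecutive ones by a path along the cycle $C_T$ of their common triangle.

Fix simple dual cycles $\gamma_1,\dots,\gamma_{2g}$ generating $H_1(\mathcal M;\mathbb Z)$, for instance from a tree–cotree decomposition. The *winding numbers* of an edge-injective field with pattern $y$ are the integers $k_j=y(\hat\gamma_j)\in[0,n]$. Its *type* consists of its indices and winding numbers.

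Given integers $\operatorname{ind}(v)$ and $k_j$, let $P$ be the polytope of real vectors $y\ge0$ satisfying
$$\begin{aligned}
y(C_T)&=1&&\text{for each triangle }T,\\
y(L_{T,d})&=y(L_{T',d})&&\text{for each directed edge }d\text{ with triangles }T,T',\\
y(C_v)&=1-\operatorname{ind}(v)&&\text{for each vertex }v,\\
y(\hat\gamma_j)&=k_j&&\text{for }j=1,\dots,2g.
\end{aligned}\tag{6}$$
By Definition 1, its integer points are exactly the patterns of edge-injective fields of this type.

**Theorem 2.** The polytope $P$ is the convex hull of these patterns. In particular, it is empty if no such field exists.

### 5.2. Exactness of the Relaxation (Proof of Theorem 2)

The key step is to regard $y_\sigma$ as a new angle for the sector $\sigma$, measured in full turns. Equations (6) say that parallel transport with these angles is trivial.

**Lemma 5.** For each $y\in P$ there is a *phase* $\varphi$, assigning an element of $\mathbb R/\mathbb Z$ to each directed edge, such that $\varphi(\sigma^+)-\varphi(\sigma^-)\equiv y_\sigma\pmod1$ for all sectors $\sigma$.

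*Proof of Theorem 2.* Let $y\in P$. Assign to $\sigma$ the half-open arc $I_\sigma\subset\mathbb R/\mathbb Z$ that starts at $\varphi(\sigma^-)$ and has length $y_\sigma\in[0,1]$. For $\tau\in\mathbb R/\mathbb Z$, set $y^\tau_\sigma=1$ if $\tau\in I_\sigma$, and $y^\tau_\sigma=0$ otherwise. Then
$$y=\int_0^1y^\tau\,d\tau.\tag{7}$$

By Lemma 5, the arcs along a directed walk $W$ lie end to end. So $y^\tau(W)$ counts how often $\tau$ is covered by a half-open interval of length $y(W)$, wrapped around the circle from the phase of the walk's first node.

If $y(W)$ is an integer, this count equals $y(W)$. If two walks have the same first node and the same sum, their counts agree. These two facts show that $y^\tau$ satisfies every equation in (6). Thus each $y^\tau$ is a pattern of the given type, and (7) writes $y$ as a convex combination of them. ∎

### 5.3. Computing the Optimal Field

Let $c_\sigma$ be the infimum of $f_T$ over the sector $\sigma$ of $T$. We take these numbers as the input, each rational or infinite. For the squared error, $c_\sigma$ is found by clamping the target direction to the sector.

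> **Algorithm 1: Fitting a field of a given type.**
> **Input:** mesh $\mathcal M$, type, sector costs $c$.
> 1. Minimize $\sum_\sigma c_\sigma y_\sigma$ over $P$, with $y_\sigma=0$ wherever $c_\sigma=\infty$. If this is infeasible, report that no field of finite cost has this type.
> 2. Compute $\varphi$ by traversing a spanning tree of $\Gamma$.
> 3. Choose any $\tau$. In each triangle, select the sector $\sigma$ with $\tau\in I_\sigma$.
> 4. **Return** the cheapest direction in each selected sector.

If an infimum is not attained in its open sector, step 4 returns a direction of arbitrarily close cost.

**Corollary 1.** Algorithm 1 selects a globally optimal pattern of the given type. Consequently, the infimum of (2) over all injective fields, and an optimal pattern, can be computed in polynomial time.

*Proof.* Every $y^\tau$ is feasible in step 1, so its cost is at least the optimum. By (7), the average of these costs equals the optimum. Each pattern $y^\tau$ occurs on an arc of positive length, so all of them are optimal.

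For the second claim, enumerate the types allowed by Section 3.2. A sphere has $O(n^2)$ pairs of vortices, and a torus has at most $(n+1)^2$ pairs of winding numbers. ∎

Theorem 2 also determines which types occur on a fixed mesh.

**Corollary 2.** For fixed indices, the winding vectors of edge-injective fields are exactly the integer points of a convex polytope in $\mathbb R^{2g}$.

*Proof.* Drop the last line of (6), and map the resulting polytope by $y\mapsto(y(\hat\gamma_j))_j$. An integer vector lies in the image iff its polytope $P$ is nonempty. By Theorem 2, this holds iff some field has that type. ∎

## 6. Conclusion

Theorems 1 and 2 separate two ways of designing an injective flow. Harmonic fields are easy to generate but NP-hard to fit, even approximately. The full class of injective fields can be fitted exactly by linear programming.

Both results have limitations. The constant $\varepsilon_0$ is small, and we have not tried to optimize it. The reduction uses many constrained and many unconstrained triangles. It therefore leaves open the harmonic problem with a fixed number of constraints, and the one with an equally weighted target on every triangle. Algorithm 1 does not handle smoothness terms that couple neighboring triangles, and it guarantees closed orbits near a vortex only when they are prescribed on its 1-ring. We report no experiments.

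## Appendix A: Proofs of Lemmas

*Proof of Lemma 1.* In a generic solution of (1), each vertex other than a pole is a positive average of values different from its own. It thus has a higher and a lower neighbor. So $s$ is the maximum and $t$ the minimum, which gives the condition at the poles too.

Conversely, suppose the condition holds. Every edge then extends to a strictly decreasing path from $s$ to $t$. Choose one such path for each edge, and let $m_{ij}\ge1$ count the chosen paths that use the edge $ij$. Set $w_{ij}=m_{ij}/|z_i-z_j|$. At a vertex $i\ne s,t$, the sum $\sum_jw_{ij}(z_j-z_i)$ is the number of paths entering $i$ minus the number leaving it, which is zero. ∎

*Proof of Lemma 2.* Deciding whether a planar graph $G$ is 3-colorable is NP-hard [GJS76]. By [TT86], one can compute in polynomial time a drawing of $G$, with integer coordinates of size $O(|G|)$, of the following form. Vertices are disjoint horizontal segments. Each edge is a vertical segment joining the segments of its endpoints, and its interior meets no other segment.

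Take a grid containing this drawing. Label one grid edge of each vertical segment by $\{\pm1,\pm2\}$, and all other grid edges in the drawing by $\{0\}$. Label the remaining grid edges by $\{0,\pm1,\pm2\}$.

A 3-coloring extends along the edges labeled $\{0\}$, and by zero outside the drawing, to a solution with values in $\{0,1,2\}$. Conversely, any solution is constant on each horizontal segment, and reducing it modulo 3 gives a 3-coloring. ∎

*Proof of Lemma 3.* Let $\kappa$ be a solution with values in $\{0,1,2\}$. On the ruler of $\nu$, set $z$ to the mark plus $\kappa(\nu)$. In the notation of Section 4.2, every gadget on $e$ then has $r=1$ and $\Delta\in A_e\subset[-2,2]$.

Define $z$ on the linkages by (3). The two halves of each equalizer agree at $v$, by (4). The required inequalities $z_b<z_{a_2}$ and $z_{\bar b}>z_{\bar a_2}$ hold, so all constraints are met.

The function is generic on $H$. This is automatic on constrained triangles. On the edges $qa_3$ we have $z_q\le19<25=z_{a_3}$ in the gadget's coordinates, and symmetrically on $\bar q\bar a_3$. On $va_0$, $vb$ and $a_0b$ it follows from (5) and $\Delta\notin[\lambda,\mu]$. Along connecting edges the marks differ by at least $100$.

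We next check the condition of Lemma 1.

- Hubs and side vertices have higher and lower neighbors in their ruler.
- Each top has a lower neighbor in its ruler and, unless it is $s$, a higher one along a connecting edge. Bottoms are symmetric.
- In a linkage, $z_{a_2}<z_p<z_q<z_{a_3}$. Reflected linkages are symmetric.
- The vertex $v$ of an equalizer lies strictly between $\bar a_1$ and $a_1$.
- The vertex $v$ of an excluder is below $a_1$, and above $a_0$ or $b$ by (5).

Give each inserted face vertex a value strictly between the smallest and largest values on its face, and different from all values on that face. Lemma 1 now proves the second claim.

For an arbitrary grid, repeat the construction with distinct numbers $\kappa(\nu)\in(0,1/10)$. Then $0<|\Delta|<1/10$. No excluded interval has its midpoint in this range, so $z_{a_0}\ne z_b$. In each excluder, reset $z_v$ to a value strictly between $z_{a_0}$ and $z_{a_1}$ and different from $z_b$.

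The checks above apply again, so $z$ gives a generic harmonic field, which is injective. It meets all constraints, except possibly on the triangles $(v,a_1,p)$ of excluders. There the three values are in the prescribed order, so the vector lies in the same sector as the prescribed direction. Replacing it by that direction preserves the pattern, and hence injectivity. ∎

*Proof of Lemma 4.* Up to adding a constant to the marks, only finitely many rulers and gadgets occur. All constants below are therefore absolute.

*Approximate rigidity.* On a triangle with prescribed values $c$, let $x\nabla c$ be the orthogonal projection of $\nabla z$ onto $\nabla c$. Then $x>0$ and $\|\nabla(z-xc)\|\le x\|\nabla c\|\tan\varepsilon$. So on each of its edges,
$$z_i-z_j=x(c_i-c_j)+O(\varepsilon x).$$
If two constrained triangles share an edge and prescribe the same values on it, their factors $x$ have ratio $1+O(\varepsilon)$.

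A ruler has boundedly many triangles. Hence there is an affine function $Z_\nu$ of slope $x_\nu>0$ such that $z=Z_\nu(\text{mark})+O(\varepsilon x_\nu)$ on the ruler of $\nu$.

Now consider a gadget at height $h$ on $e$. Rescale the values so that $Z_\nu(h+c)=c$. Then
$$Z_{\nu'}(h+c)=\Delta(h)+rc,\qquad\text{where}\quad r=\frac{x_{\nu'}}{x_\nu},\quad\Delta(h)=\frac{Z_{\nu'}(h)-Z_\nu(h)}{x_\nu}.$$
Apply the same rigidity argument to the pair of triangles $(b,p,q)$, $(a_2,p,q)$, and then to $(v,a_1,p)$. It shows that $D=z_{a_2}-z_b$ is positive, that $z_v<z_{a_1}<z_p$, and that (3) holds with error $O(\varepsilon(1+D))$.

*The equalizer.* Both $D$ and $\bar D=z_{\bar b}-z_{\bar a_2}$ are positive, and
$$D+\bar D=10+O(\varepsilon)-(2+O(\varepsilon))\,r .$$
So $r$, $D$ and $\bar D$ are $O(1)$, and (4) holds with error $O(\varepsilon)$. This gives $r=1+O(\varepsilon)$. Positivity of $D$ and $\bar D$ then gives $|\Delta(h)|\le4+O(\varepsilon)$.

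The function $\Delta(h)$ has slope $r-1$, so it varies by only $O(\varepsilon)$ over the range $|h-1000\ell_e|\le1000$. This range contains the heights of all gadgets on $e$. Write $\Delta$ for the value at the equalizer.

*The excluders.* Here $D=5-\Delta+O(\varepsilon)=O(1)$, so (5) holds with error $O(\varepsilon)$. In a solution of (1), only the pole with value $-1$ can be strictly lower than all its neighbors. Each interval $[\lambda,\mu]$ has two excluders, so in at least one of them $z_v\ge\min(z_{a_0},z_b)$. By (5),
$$\Delta\ge\mu-O(\varepsilon)\qquad\text{or}\qquad\Delta\le\lambda+O(\varepsilon).$$
This holds for every excluded interval, and $|\Delta|\le4+O(\varepsilon)$. Thus $\Delta$ is within $1/10+O(\varepsilon)$ of some $n_e\in A_e$. ∎

*Proof of Lemma 5.* By the first line of (6), a phase exists on the six directed edges of any one triangle, and it is unique up to an additive constant. By the second line, the two triangles at a directed edge $d$ assign the same phase difference to $d$ and its reverse. A phase on one of them therefore extends uniquely to the other, with agreement on both directed edges.

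Extending a phase around a closed dual path adds a constant to it. This defines a homomorphism from the cycle group of the dual graph to $\mathbb R/\mathbb Z$. Its value on a simple cycle $\gamma$ is $y(\hat\gamma)\bmod1$, as one sees by following the phase along $\hat\gamma$.

For the dual cycle around a vertex $v$, we may take $\hat\gamma=C_v$. The last two lines of (6) thus show that the homomorphism vanishes on the cycles around vertices and on $\gamma_1,\dots,\gamma_{2g}$. These generate the cycle group. The extension is therefore independent of the path, and it defines $\varphi$ on all directed edges. ∎
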